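\documentclass{article}
\usepackage[letterpaper, margin=0.8in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\LS}{\mathsf{LS}}
\newcommand{\PI}{\mathsf{PI}}
\newcommand{\fhat}{\hat{f}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\variance}{variance}

\title{Metric-Fair Derandomization via Inversions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
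We revisit the theorem of Wu, Chen, and Liu that locality-sensitive hashing turns an $(\alpha,\beta)$-metric fair stochastic classifier into an $(\alpha+\frac12,\beta+\epsilon)$-metric fair family of deterministic classifiers with small bias and variance. We show that the analysis needs just one joint probability: that of an \emph{inversion}, in which the lower-scored of two inputs is accepted and the higher-scored one is rejected. Their pairwise fairness, bias, and variance bounds then follow at full strength in a few lines each. Their theorem also asserts an aggregate fairness bound, with a factor $1+1/\sqrt{\delta}$ at failure probability $\delta$. That assertion is false as stated. We prove it for $\delta \geq (3-\sqrt5)/2$, refute it for every smaller $\delta$, and show that the optimal factor is always $1/\delta$.
\end{abstract}

\section{Introduction}
We consider the task of replacing a \emph{stochastic} classifier $f: X \to [0,1]$, which accepts an input $x$ with probability $f(x)$, by a \emph{deterministic} classifier $\fhat: X \to \{0,1\}$ that is drawn once and then kept fixed. The replacement should accept about the same share of a population as $f$ does, and it should rarely separate two similar individuals.

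Cotter, Narasimhan, and Gupta \cite{CNG19} meet the first requirement by dividing $X$ into buckets and giving the buckets pairwise-independent acceptance thresholds. Wu, Chen, and Liu \cite{WCL22} meet both by letting a locality-sensitive hash choose the buckets. Their main theorem (Theorem 3.3 there\footnote{Theorem and appendix numbers for \cite{WCL22} refer to the arXiv version.}) bounds the unfairness of this procedure, both for a single pair and in aggregate over close pairs. A companion result (their Theorem 3.2) bounds its bias and variance.

To our knowledge, the original analysis is the only published one. It consists of three separate calculations. For pairwise fairness, it evaluates four conditional probabilities, up to rounding errors, and recombines them. For the variance, it passes to an auxiliary classifier family, decomposes by bucket, and applies the Cauchy--Schwarz and Jensen inequalities. For aggregate fairness, it integrates over distances and invokes Chebyshev's inequality. We give a single short argument for the same procedure.

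\subsection{Our Contributions}
All proofs below are self-contained, and no result of \cite{WCL22} is used in them.
\begin{enumerate}
    \item We compute the probability of an inversion exactly (Section~\ref{sec:inversion}). Two inputs in one bucket cannot be inverted, so the answer is a product of three evident factors.

    \item We deduce the bias, variance, and pairwise fairness bounds of \cite{WCL22}, with their hypotheses and constants (Section~\ref{sec:main}). Both the disagreement probability and the covariance of two predictions are read off from the inversion probability by linearity of expectation. Markov's inequality then gives aggregate fairness with factor $1/\delta$.

    \item We show that the factor $1/\delta$ cannot be lowered for any $\delta$ (Section~\ref{sec:limits}). Thus the one part of the original statement that we do not prove, the aggregate bound for $\delta < (3-\sqrt5)/2$, is false. A two-point example shows that no other derandomization with comparably small bias satisfies the claimed bound in general either.
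\end{enumerate}

The simplified proof consists of Lemma~\ref{lem:inversion} and the two proofs in Section~\ref{sec:main}. A reader interested only in the main theorem needs just the lemma and Theorem~\ref{thm:fairness}.

\subsection{Preliminaries}
We work in the setting of \cite{WCL22}. Let $d: X^2 \to [0,1]$ be a metric, $B$ a finite set of buckets, and $[k] = \{1,\dots,k\}$. All functions are assumed measurable.

\paragraph{The derandomization:}
Draw two hash functions independently. The first, $h_\LS: X \to B$, is \emph{locality-sensitive} for $d$ in the sense of Charikar \cite{Cha02}:
\[
    \Pr[h_\LS(x) \neq h_\LS(x')] = d(x,x') \qquad \text{for all } x,x' \in X.
\]
The second, $h_\PI: B \to [k]$, is \emph{pairwise independent}: each value $h_\PI(b)$ is uniform on $[k]$, and the values at any two distinct buckets are independent. We write $\fhat \sim \calF_\LS$ for the resulting random classifier
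\[
    \fhat(x) := \one\{f(x) \geq T(x)\}, \qquad \text{with threshold} \quad T(x) := \frac{h_\PI(h_\LS(x))}{k}.
\]

\paragraph{Output approximation:}
For a distribution $\calD$ on $X$, we compare the acceptance rates of $\fhat$ and $f$ through
\[
    \bias(\fhat,f,\calD) := \E_{x \sim \calD}\Big[\E_{\fhat}[\fhat(x)] - f(x)\Big]
    \qquad \text{and} \qquad
    \variance(\fhat,\calD) := \Var_{\fhat}\Big(\E_{x \sim \calD}[\fhat(x)]\Big).
\]

\paragraph{Individual fairness:}
The fairness notion relaxes the Lipschitz condition of Dwork et al.\ \cite{DHP12}.

\begin{definition}[Metric fairness]
For $\alpha \geq 1$ and $\beta \geq 0$, call $f$ \emph{$(\alpha,\beta,d)$-fair} if $|f(x)-f(x')| \leq \alpha\, d(x,x') + \beta$ for all $x,x' \in X$. A family $\calF$ is \emph{$(\alpha,\beta,d)$-fair} if $\E_{\fhat \sim \calF}|\fhat(x)-\fhat(x')|$ obeys the same bound.
\end{definition}

For aggregate statements, fix $\tau \in [0,1]$ and a distribution on the close pairs $X^2_{\leq\tau} := \{(x,x') \in X^2 : d(x,x') \leq \tau\}$. The share of close pairs that $\fhat$ separates is
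\[
    \rho(\fhat) := \Pr_{(x,x') \sim X^2_{\leq\tau}}[\fhat(x) \neq \fhat(x')].
\]
Our upper bound holds for any such distribution. Our counterexamples are finite and use the uniform one.

\section{Shared Versus Independent Thresholds}
\label{sec:inversion}
We first look at one input, and then at two. Whatever $h_\LS$ is, the threshold $T(x)$ is uniform on $\{\frac1k,\frac2k,\dots,1\}$. Hence
\begin{equation}
\label{eq:marginal}
    \Pr[\fhat(x) = 1 \mid h_\LS] = p_x := \frac{\lfloor k f(x) \rfloor}{k},
    \qquad \text{where} \quad 0 \leq f(x) - p_x < \frac1k.
\end{equation}
Two inputs have either a shared threshold or independent ones, and only independent thresholds can reverse their order.

\begin{lemma}[Inversion probability]
\label{lem:inversion}
Suppose $f(x) \leq f(x')$, and let $I := \one\{\fhat(x) = 1,\ \fhat(x') = 0\}$. Then
\[
    \E[I] = d(x,x')\, p_x (1-p_{x'}).
\]
\end{lemma}

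\begin{proof}
Condition on $h_\LS$. If $x$ and $x'$ share a bucket, they share a threshold, so $I = 0$. Otherwise their predictions are independent, and $I = 1$ with probability $p_x(1-p_{x'})$ by \eqref{eq:marginal}. The second case has probability $d(x,x')$.
\end{proof}

The lemma has close relatives. The case $k=2$, $f \equiv \frac12$ is Charikar's reduction of a locality-sensitive hash to a single bit \cite{Cha02}. Mixtures of identical and independent uniform variables are classical, and belong to the Fr\'echet family of copulas \cite{Nel06}. Conditioning on a collision and rounding $f$ to the grid both occur in \cite[Appendices A.4 and A.5]{WCL22}. Our observation is that this one event suffices for the whole analysis.

\section{Fair Derandomization via Inversions}
\label{sec:main}
We now derive the guarantees. Since predictions are bits, the indicator $I$ satisfies the standard identities
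\[
    \fhat(x)\fhat(x') = \fhat(x) - I
    \qquad \text{and} \qquad
    |\fhat(x)-\fhat(x')| = \fhat(x') - \fhat(x) + 2I.
\]
Taking expectations, we obtain, whenever $f(x) \leq f(x')$,
\begin{align}
    \Cov(\fhat(x),\fhat(x')) &= (1-d(x,x'))\, p_x(1-p_{x'}), \label{eq:cov}\\
    \E|\fhat(x)-\fhat(x')| &= p_{x'} - p_x + 2\, d(x,x')\, p_x(1-p_{x'}). \label{eq:disagree}
\end{align}
The first formula controls output approximation and the second controls fairness. Formula \eqref{eq:disagree} is the exact form of an estimate that \cite[Appendix A.5]{WCL22} reaches to within $\pm 2/k$.

\subsection{Approximation of Outputs}
The following statement contains Theorem 3.2 of \cite{WCL22}, which has the right side of \eqref{eq:kappa} in place of $\kappa$.

\begin{theorem}[Bias and variance]
\label{thm:variance}
For every $f$ and $\calD$, the classifier $\fhat \sim \calF_\LS$ satisfies
\[
    |\bias(\fhat,f,\calD)| \leq \frac1k
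    \qquad \text{and} \qquad
    \variance(\fhat,\calD) \leq \kappa \E_{x \sim \calD}[f(x)(1-f(x))] + \frac1k,
\]
where
\begin{equation}
\label{eq:kappa}
    \kappa := \sup_{x \in X}\, \E_{x' \sim \calD}[1-d(x,x')]
    \;\leq\; \E_{h_\LS}\Big[\max_{b \in B} \Pr_{x' \sim \calD}[h_\LS(x') = b]\Big].
\end{equation}
\end{theorem}

As in the original proof, we write the variance as an average covariance. Formula \eqref{eq:cov} lets us bound that average directly.

\begin{proof}
The bias bound is \eqref{eq:marginal}. If $p_x \leq p_{x'}$, then $p_x(1-p_{x'})$ is at most each of $p_x(1-p_x)$ and $p_{x'}(1-p_{x'})$. So \eqref{eq:cov} gives $\Cov(\fhat(x),\fhat(x')) \leq (1-d(x,x'))\,p_x(1-p_x)$, whichever of the two scores is larger. Averaging over independent $x,x' \sim \calD$,
\[
    \variance(\fhat,\calD) = \E_{x,x'}\big[\Cov(\fhat(x),\fhat(x'))\big] \leq \kappa \E_x[p_x(1-p_x)].
\]
Now use $p_x(1-p_x) \leq f(x)(1-f(x)) + \frac1k$, which follows from \eqref{eq:marginal}, and $\kappa \leq 1$. Finally, $\E_{x'}[1-d(x,x')]$ is the expected $\calD$-mass of the bucket containing $x$. This is at most the expected mass of the heaviest bucket, which is \eqref{eq:kappa}.
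\end{proof}

\subsection{Preservation of Metric Fairness}
We turn to the main theorem. For $f(x) \leq f(x')$, put
\[
    c(x,x') = c(x',x) := 2f(x)(1-f(x')) \leq 2f(x)(1-f(x)) \leq \tfrac12,
\]
and let $\bar c \leq \frac12$ be the mean of $c$ over $X^2_{\leq\tau}$.

\begin{theorem}[Pairwise and aggregate fairness]
\label{thm:fairness}
Let $f$ be $(\alpha,\beta,d)$-fair, let $\epsilon > 0$, and let $\fhat \sim \calF_\LS$ with $k \geq 2/\epsilon$.\footnote{The statement in \cite{WCL22} calls $k$ the number of buckets, while the construction and proof there use it as the size of the range of $h_\PI$. Requiring $|B| = k$ as well changes nothing here: our upper bounds allow any $B$, and in our counterexamples $B$ can be padded with unused buckets.}
\begin{itemize}
    \item (Pairwise fairness) Whenever $f(x) \leq f(x')$,
    \[
        \E|\fhat(x)-\fhat(x')| \leq [\alpha + 2f(x)(1-f(x'))]\, d(x,x') + \beta + \epsilon.
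    \]
    In particular, $\calF_\LS$ is $(\alpha+\frac12,\beta+\epsilon,d)$-fair.

    \item (Aggregate fairness) Let $\mu := (\alpha+\bar c)\tau + \beta + \epsilon$. For each $\delta \in (0,1)$, we have $\rho(\fhat) \leq \mu/\delta$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $d = d(x,x')$, and let $u = f(x)-p_x$ and $v = f(x')-p_{x'}$ be the rounding errors, both in $[0,\frac1k)$. By \eqref{eq:disagree}, and since $p_x \leq f(x)$ and $d\,p_x \leq 1$,
\begin{align*}
    \E|\fhat(x)-\fhat(x')|
    &= f(x') - f(x) + u - v + 2d\,p_x\,(1-f(x')+v) \\
    &\leq f(x') - f(x) + 2d\,f(x)(1-f(x')) + u + v.
\end{align*}
The pairwise bound follows because $f(x')-f(x) \leq \alpha d + \beta$ and $u+v \leq 2/k \leq \epsilon$. Averaging it over the close pairs gives $\E[\rho(\fhat)] \leq \mu$, and Markov's inequality gives the aggregate bound.
\end{proof}

The pairwise bound is exactly that of \cite{WCL22}. The aggregate bound claimed there is
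\begin{equation}
\label{eq:claimed}
    \rho(\fhat) \leq \Big(1+\frac{1}{\sqrt\delta}\Big)\big((\alpha+c)\tau+\beta+\epsilon\big)
    \qquad \text{with probability at least } 1-\delta.
\end{equation}
In their Theorem 3.3, $c$ is written as $2f(x)(1-f(x'))$ with the pair left unspecified. In their Corollary 3.4 it is $\frac12$. Observe that
\begin{equation}
\label{eq:range}
    \frac1\delta \leq 1+\frac1{\sqrt\delta}
    \quad\Longleftrightarrow\quad
    \delta + \sqrt\delta \geq 1
    \quad\Longleftrightarrow\quad
    \delta \geq \delta_0 := \frac{3-\sqrt5}{2} \approx 0.382.
\end{equation}
Theorem~\ref{thm:fairness} therefore proves \eqref{eq:claimed} for all $\delta \geq \delta_0$, already with the mean value $c = \bar c$. We show next that \eqref{eq:claimed} fails for every $\delta < \delta_0$, even with the largest value $c = \frac12$.

\section{Limits of Aggregate Fairness}
\label{sec:limits}
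We give two lower bounds, one for arbitrary derandomizations and a sharp one for $\calF_\LS$. Both use a set $X \subseteq \{0,1\}^n$ with the metric $d(x,x') = \|x-x'\|_1/n$. Reading a uniformly random coordinate is a locality-sensitive hash for this metric \cite{IM98}.

\subsection{Low Bias and Aggregate Fairness}
A derandomization that tracks two different scores must sometimes separate the two inputs. This alone contradicts \eqref{eq:claimed}.

\begin{proposition}[Two-point counterexample]
\label{prop:two-point}
Let $\alpha=1$, $\beta=0$, $k=1000$, $\epsilon=2/k$, $\tau=\frac1{50}$, and $\delta=\frac1{100}$. There is a $(1,0,d)$-fair classifier $f$ on a two-point space for which \eqref{eq:claimed}, with $c=\frac12$, fails for every family satisfying $|\E[\fhat(x)]-f(x)| \leq 1/k$ at both points. In particular, it fails for $\calF_\LS$.
\end{proposition}

\begin{proof}
Let $X$ consist of two points $x,x' \in \{0,1\}^{50}$ that differ in one coordinate, with $f(x)=0$ and $f(x')=\frac1{50}=d(x,x')$. Then
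\[
    \Pr[\fhat(x) \neq \fhat(x')] \geq \E[\fhat(x')-\fhat(x)] \geq \frac1{50}-\frac2k = 0.018 > \delta.
\]
When the predictions differ, two of the four ordered close pairs are separated, so $\rho(\fhat)=\frac12$. The bound in \eqref{eq:claimed} is only $11 \cdot (0.03+0.002) = 0.352$.
\end{proof}

The error in \cite{WCL22} is in the last step of the proof of their Lemma 4.5, which this example also refutes. From $\Var(\rho) \leq \E[\rho] \leq \mu$, Chebyshev's inequality yields $\rho \leq \mu + \sqrt{\mu/\delta}$ with probability at least $1-\delta$, whereas the lemma asserts $\mu + \mu/\sqrt\delta$. The repaired Chebyshev bound is implied by Theorem~\ref{thm:fairness}, since $\rho \leq 1$ and $\min\{1,\mu/\delta\} \leq \sqrt{\mu/\delta}$.

\subsection{Optimality of Markov's Inequality}
For the family $\calF_\LS$, the factor in Theorem~\ref{thm:fairness} is best possible at every failure probability.

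\begin{proposition}[The factor $1/\delta$ is optimal]
\label{prop:optimal}
For every $\delta \in (0,1)$ and $0 < C < 1/\delta$, there is a finite instance satisfying the hypotheses of Theorem~\ref{thm:fairness}, with $\beta=0$, in which
\[
    \Pr_{\fhat \sim \calF_\LS}\Big[\rho(\fhat) > C\big((\alpha+\tfrac12)\tau+\beta+\epsilon\big)\Big] > \delta.
\]
\end{proposition}

\begin{proof}[Proof sketch]
Take a high-dimensional subcube of very small diameter. Give its even vertices score $0$ and its odd vertices a score $\theta$ slightly above $\delta$. The whole subcube nearly always shares one threshold, so with probability about $\theta$ all neighboring pairs are separated at once. The parameters can be chosen so that the bound is about $C\theta < 1$. Appendix~\ref{app:optimal} has the complete proof.
\end{proof}

By \eqref{eq:range}, we may take $C = 1+1/\sqrt\delta$ whenever $\delta < \delta_0$. Hence \eqref{eq:claimed} holds for all instances if and only if $\delta \geq \delta_0$.

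\section{Discussion}
We close with two remarks on using these bounds.

\paragraph{Effect of the correction}
The qualitative conclusion of \cite{WCL22} stands: for fixed $\delta$, the sampled classifier separates an $O(\alpha\tau+\beta+\epsilon)$ share of the close pairs with probability at least $1-\delta$. Numerical guarantees do change. In their Example 3.5, where $\alpha=1$, $\beta=0$, $k=500$, $\tau=\frac1{20}$, and $\delta=\frac14$, Theorem~\ref{thm:fairness} certifies agreement on $68\%$ of close pairs, in place of the $76\%$ derived from \eqref{eq:claimed}.

\paragraph{Choice of hash family}
Formulas \eqref{eq:marginal}--\eqref{eq:disagree} involve $h_\LS$ only through $d$. For fixed $k$, all locality-sensitive families for a given metric therefore have the same bias, variance, and pairwise fairness. As far as these three quantities are concerned, one may use whichever family is cheapest to evaluate.

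\appendix
\section{Omitted Proofs}

\subsection{Optimality of Markov's Inequality}
\label{app:optimal}
\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
Choose a rational $\theta$ with $\delta < \theta < \min\{1,1/C\}$, and then a positive integer $m$ with $C\theta < \frac{m}{m+1}$. Let $n > m$ be a multiple of the denominator of $\theta$, large enough that
\begin{equation}
\label{eq:choice}
    \Big(1-\frac mn\Big)\theta > \delta
    \qquad \text{and} \qquad
    C\Big(\theta+\frac{5}{2n}\Big) < \frac{m}{m+1}.
\end{equation}
Let $X = \{0,1\}^m \times \{0\}^{n-m}$, with the metric and coordinate hash of Section~\ref{sec:limits}. Set $f(x) = \theta$ if $x$ has an odd number of ones, and $f(x)=0$ otherwise. Take
\[
    \alpha = \theta n \geq 1, \qquad \beta = 0, \qquad \tau = \frac1n, \qquad k = n, \qquad \epsilon = \frac2n.
\]
Distinct points are at distance at least $1/n$, so $f$ is $(\alpha,0,d)$-fair. Also $(\alpha+\frac12)\tau+\beta+\epsilon = \theta+\frac5{2n}$.

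With probability $1-\frac mn$, the hash $h_\LS$ reads one of the last $n-m$ coordinates. All of $X$ then shares a single threshold, uniform on $\{\frac1n,\dots,1\}$, which lies in $(0,\theta]$ with probability exactly $\theta$. When both events occur, $\fhat$ accepts precisely the points with an odd number of ones.

The points within distance $\tau$ of any $x \in X$ are $x$ itself and its $m$ neighbors, and each neighbor has the opposite parity. Thus $\rho(\fhat) = \frac{m}{m+1}$ with probability at least $(1-\frac mn)\theta$. The two inequalities in \eqref{eq:choice} complete the proof.
\end{proof}

\end{document}
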